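# The Inverse-Linear Guarantee for Co-Activity Maximization Under Independent Cascades Is Nearly Optimal Unless FPT = W[1]

Claude

*Autonomous unpublished manuscript*

***Abstract*—Co-activity maximization (CoAM) asks for seeds of two opposing campaigns that maximize the activity on edges between their followers. For budgets $k_r\le k_b$, Mao, Wu, and Du obtained an approximation ratio of order $1/k_b$ and asked whether its decay with the budgets can be slowed. We determine the optimal exponent for the independent cascade version, assuming FPT ≠ W[1]. Let $k$ be the smaller budget. A simple algorithm achieves ratio $\Omega(1/k)$. Our main result is that, for every fixed $\epsilon>0$, no polynomial-time algorithm achieves ratio $1/k^{1-\epsilon}$ unless FPT = W[1]. This holds even with equal budgets, unit activity strengths, and identical, deterministic propagation. With $\lambda$ times as many seeds, $1\le\lambda\le k$, both bounds are multiplied by $\lambda$. If 3-SAT with $s$ clauses cannot be solved in time $2^{O(s^{0.9})}$, the remaining factor $k^\epsilon$ shrinks to a power of $\log k$. The reduction is deterministic and does not use the PCP theorem. It decodes a rational curve from any solution with high co-activity and uses quadratic forms to control the poles of that curve.**

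***Index Terms*—Co-activity, hardness of approximation, independent cascade, polynomial method, social network.**

## I. Introduction

Contact between people who hold opposing views is one proposed remedy for online polarization. Mao, Wu, and Du [1] turned this idea into an optimization problem, CoAM. A red and a blue campaign spread from at most $k_r$ and $k_b$ seeds, and an edge earns its activity strength when it joins a red follower to a blue follower. They studied a multicolor independent cascade (MCIC) model and a multicolor linear threshold (MCLT) model. For $k_r\le k_b$, their algorithm TCoAM has ratio

$$\frac{1}{(1+4\lceil k_b/k_r\rceil)k_r}-\epsilon .$$

For equal budgets $k$, this is about $1/(5k)$. Their inapproximability result excludes only a PTAS, and the first open direction they list is a guarantee that decays more slowly.

We show that under MCIC there is very little room for such an improvement. Write $k=\min\{k_r,k_b\}$. The contributions are the following.

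1) Under MCIC, no polynomial-time algorithm has ratio $1/k^{1-\epsilon}$ unless FPT = W[1] (Theorem 1). Hence, for equal budgets, the exponent in the guarantee of [1] is optimal under this assumption.
2) Under MCIC, even ratio $(\log k)^{74}/k$ is impossible unless 3-SAT with $s$ clauses can be solved in time $2^{O(s^{0.9})}$ (Theorem 2).
3) Under both models, the dependence on the larger budget can be removed: ratio $(1-\epsilon)(1-1/e)/k$ is achievable with high probability (Theorem 3).
4) All three bounds extend to algorithms that use $\lambda$ times the budgets, for $1\le\lambda\le k$. The ratios then grow in proportion to $\lambda$.

The lower bounds are the main contribution. They use the fact that an edge earns its strength only once, however many seeds reach its endpoints. We do not prove them for MCLT.

Section II reviews earlier work, and Section III fixes the definitions. Section IV states the lower bounds and builds the reduction. Section V gives the matching algorithm, and Section VI concludes. All proofs are in the Appendix.

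## II. Related Works

CoAM descends from influence maximization [2]. Its closest relatives are co-exposure maximization [3], exposure balancing [4], [5], and activity maximization [6]. Strong hardness results in this area are usually inherited from Densest $k$-Subgraph (D$k$S) or its hypergraph version [5], [6].

That route is also available here, because CoAM with equal budgets, unit strengths, and no propagation is D$k$S up to a constant factor. Manurangsi, Rubinstein, and Schramm [7] excluded a factor $o(k)$ for D$k$S under the Strongish Planted Clique Hypothesis. Their bound transfers to both models of [1], and it is the closest earlier result. However, their hypothesis asserts an $n^{\Omega(\log n)}$ time lower bound for an average-case problem. The published worst-case bounds for D$k$S that we know, such as [8], [9], do not give a fixed power of $k$.

For binary constraint satisfaction, Dinur and Manurangsi [10] proved a gap that is almost linear in the number of variables, assuming the Exponential Time Hypothesis. Refutations of that hypothesis were announced in 2026; see [11]. They affect neither FPT ≠ W[1] nor the Satisfiability Hypothesis of Stearns and Hunt [12], which implies the assumption of our Theorem 2. Under FPT ≠ W[1], a line of work begun by Lin [13] recently led Chen, Laekhanukit, and Zheng [14] to a gap of $k^{1-\epsilon}$ for Clique. That result does not suffice for CoAM, since a graph without large cliques can still be dense.

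Our proof borrows several ideas. Low-degree extensions, curves through several queries, and division by a vanishing polynomial are standard in proof checking [15], [16]. Giving each of two independently queried parties a small part of a witness is the idea behind free games [17]. Lemma 3 adapts the differential-equation argument with which Kalev and Ta-Shma [18] analyzed expanders built from multiplicity codes; see also [19]. We additionally track the degree of the recovery map, so that it can be applied to a whole curve. Defining the absence of poles by a quadratic form goes back to Julia Robinson and Rumely [20]. What is new is the combination of these tools into the incidence bound of Lemma 4, and the hardness that follows.

## III. Problem Definition

### A. Propagation and Objective

An instance has a directed graph $G=(V,E)$ with $n$ nodes and $m$ edges, strengths $a_{(u,v)}\ge0$, and budgets $1\le k_r\le k_b\le n$. Put $k=k_r$.

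Each campaign $i\in\{r,b\}$ independently draws a set of live edges. Under MCIC, each edge $(u,v)$ is live independently with probability $p^i_{(u,v)}$. Under MCLT, each node selects at most one incoming edge according to given weights. Together the two draws form a possible world $\omega$.

A node follows campaign $i$ if it is reachable from the seed set $S_i$ along the live edges of $i$. It may follow both campaigns. An edge is *co-active* if one endpoint follows $r$ and the other follows $b$. Let $A(S_r,S_b)$ be the total strength of the co-active edges.

*Problem 1 (CoAM [1]):* Maximize $\mathbb E[A(S_r,S_b)]$ subject to $|S_r|\le k_r$ and $|S_b|\le k_b$. The optimum is denoted by OPT.

### B. Approximation

*Definition 1:* A $(\rho,\lambda)$-*approximation* returns sets with $|S_r|\le\lambda k_r$, $|S_b|\le\lambda k_b$, and $\mathbb E[A(S_r,S_b)]\ge\rho\cdot\mathrm{OPT}$. Ordinary approximation is the case $\lambda=1$.

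*Definition 2:* An MCIC instance is *plain* if every edge has strength 1 and satisfies $p^r_{(u,v)}=p^b_{(u,v)}\in\{0,1\}$.

A plain instance has only one possible world, so its objective is easy to evaluate. Recall that FPT = W[1] if and only if $K$-Clique on $N$-vertex graphs is decidable in time $f(K)N^{O(1)}$ for a computable $f$ [21]. Logarithms are to base 2.

## IV. Theoretical Analysis

### A. Hardness

In both theorems, $c\ge1$ is any fixed integer and $\lambda=\lambda(k)$ is any function with $1\le\lambda\le k$.

*Theorem 1:* Fix $\epsilon\in(0,1)$. Suppose that CoAM has a polynomial-time $(\lambda/k^{1-\epsilon},\lambda)$-approximation on plain MCIC instances with $k_b=k_r^c$. Then $K$-Clique is decidable in polynomial time for $K\le(\log N)^{1/10}$. In particular, FPT = W[1].

*Theorem 2:* Suppose that, for all sufficiently large $k$, CoAM has a polynomial-time $(\lambda(\log k)^{74}/k,\lambda)$-approximation on plain MCIC instances with $k_b=k_r^c$. Then 3-SAT with $s$ clauses is decidable in time $2^{O(s^{0.9})}$.

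A randomized approximation algorithm gives randomized algorithms for Clique and 3-SAT with the same running times.

Both theorems come from one reduction. A clique is encoded as a polynomial curve $w(X)$. An intended red seed records three values of $w$, and an intended blue seed records a low-dimensional projection of the whole curve. Co-activity arises where these records agree. Conversely, from any seeds with many agreements we recover a curve. This curve is rational and has higher degree than the intended one, so we first need an encoding that is sound against all rational curves.

### B. Encoding a Clique

Let $H$ be a simple graph with $N$ vertices, and let $K\ge2$. Choose integers $h\ge2$ and $\mu\ge1$ with $h^\mu\ge N$, and put

$$\kappa=K(K-1),\qquad d=2h\kappa^2,\qquad M=15\mu .$$

Choose a prime $q>\max\{d,M\}$, and put

$$\mathbb F=\mathbb F_q,\qquad L=\lceil5\log q\rceil,\qquad \tau=600\,\kappa\mu^2d^2L .$$

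Let $C=\{1,\dots,\kappa\}\subset\mathbb F$ and $Z(X)=\prod_{\xi\in C}(X-\xi)$. Fix a nonsquare $\nu\in\mathbb F$. For $y=(y_0,y_1,y_2,y_3)$, consider the equation

$$(\nu+Z^2u^4)\,y_0^2-\nu y_1^2=Z\,(y_2^2-\nu y_3^2). \tag{1}$$

A nonzero solution $y$ certifies that $u$ can be evaluated on $C$.

*Lemma 1:*
1) If $u\in\mathbb F[X]$ has degree less than $d$, then (1) has a solution $y\in\mathbb F[X]^4$ whose entries have degree at most $9d$ and no common root.
2) If $u\in\mathbb F(X)$ and (1) has a nonzero solution $y\in\mathbb F(X)^4$, then $u$ has no pole in $C$.

Identify the vertices of $H$ with distinct points of the grid $\{1,\dots,h\}^\mu\subset\mathbb F^\mu$. Let $P$ be the polynomial in $2\mu$ variables, of degree less than $h$ in each, that equals 0 on pairs of adjacent vertices and 1 on all other pairs of grid points.

Choose $\phi_1,\phi_2\in\mathbb F[X]$ of degree less than $\kappa$ such that $\xi\mapsto(\phi_1(\xi),\phi_2(\xi))$ maps $C$ onto the ordered pairs of distinct elements of $\{1,\dots,K\}$. Put $\phi_0=X$. All three polynomials are nonconstant, and their degrees sum to at most $2\kappa-1$.

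We divide the $M$ coordinates of a vector $z$ into $3\mu$ *main coordinates* $\gamma_l,\eta_l,\zeta_l$ $(1\le l\le\mu)$ and one quadruple for each main coordinate. Write $\gamma=(\gamma_1,\dots,\gamma_\mu)$. In the next definition, a superscript on a coordinate indicates the vector it belongs to.

*Definition 3 (Valid Tuple):* Let $\mathbb K$ be $\mathbb F$ or $\mathbb F(X)$. A tuple $(x,z^0,z^1,z^2)\in\mathbb K\times(\mathbb K^M)^3$ is *valid* if the following hold.

- (V1) $\prod_{j=1}^h(\gamma^0_l-j)=Z(x)\,\eta^0_l$ for every $l$.
- (V2) $P(\gamma^1,\gamma^2)=Z(x)\sum_{l=1}^\mu x^{(l-1)d}\zeta^0_l$.
- (V3) For each main coordinate $u$ of $z^0$, its quadruple is nonzero and satisfies (1) with $Z(x)$ in place of $Z$.

Each of these equations has total degree at most $\mu d$ in the entries of the tuple.

*Lemma 2:*
1) If $H$ has a $K$-clique, there is $w\in\mathbb F[X]^M$ of degree at most $9d$ such that $(\alpha,w(\phi_0(\alpha)),w(\phi_1(\alpha)),w(\phi_2(\alpha)))$ is valid for every $\alpha\in\mathbb F$.
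2) If $(X,w\circ\phi_0,w\circ\phi_1,w\circ\phi_2)$ is valid for some $w\in\mathbb F(X)^M$, then $H$ has a $K$-clique.

### C. Rows, Columns, and Points

View $z\in\mathbb F^M$ as the coefficient vector of a polynomial $z(Y)$ of degree less than $M$. For $\beta\in\mathbb F$, define a linear map by

$$J_\beta z=\big(z(\beta),z'(\beta),\dots,z^{(L-1)}(\beta)\big)\in\mathbb F^L ,$$

where derivatives are taken in $Y$. In our applications $L$ is much smaller than $M$. Nevertheless, on any small set these maps can mostly be inverted by rational functions of low degree.

*Lemma 3:* Let $\mathcal Z\subseteq\mathbb F^M$ with $1\le|\mathcal Z|\le3q^2$. There exist:

- a finite sequence $D_1,D_2,\dots$ of $L$-variate polynomials of degree at most $L$, whose last member is a nonzero constant;
- for each index $i$ and each $\beta\in\mathbb F$, an $M$-tuple $\Psi_{i,\beta}$ of $L$-variate polynomials of degree at most $2ML$;
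- for each $z\in\mathcal Z$, a set of at most $ML$ *exceptional* elements of $\mathbb F$,

with the following property. If $\beta$ is not exceptional for $z\in\mathcal Z$, and $i$ is the least index with $D_i(J_\beta z)\ne0$, then

$$z=\Psi_{i,\beta}(J_\beta z)\big/D_i(J_\beta z)^{2M}. \tag{2}$$

*Definition 4 (Incidence Structure):* A *point* is an element of $\mathbb F^2\times(\mathbb F^L)^3$.

A *row* is a valid tuple $(\alpha,z^0,z^1,z^2)$ over $\mathbb F$. It contains the $q$ points

$$(\alpha,\beta,J_\beta z^0,J_\beta z^1,J_\beta z^2),\qquad\beta\in\mathbb F .$$

A *column* is a pair $(\beta,g)$, where $\beta\in\mathbb F$ and $g\in\mathbb F[X]^L$ has degree at most $9d$. It contains the $q$ points

$$\big(\alpha,\beta,g(\phi_0(\alpha)),g(\phi_1(\alpha)),g(\phi_2(\alpha))\big),\qquad\alpha\in\mathbb F .$$

A set of rows and a set of columns *share* a point if it lies on at least one member of each.

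The next lemma is the core of the reduction. The number of shared points is quadratic when there is a clique and nearly linear otherwise.

*Lemma 4:*
1) If $H$ has a $K$-clique and $k_r,k_b\le q$, then some $k_r$ rows and $k_b$ columns share at least $k_rk_b$ points.
2) If $H$ has no $K$-clique, then any set $\mathcal R$ of at most $q^2$ rows and any set $\mathcal C$ of columns share at most $\tau(|\mathcal R|+|\mathcal C|)$ points.

### D. The Network

Create a node for each row and each column. For each point $\pi$, create two blocks $U_\pi$ and $U'_\pi$ of $q$ nodes each. Add the following edges, all of strength 1.

1) Each row has an edge of probability 1 to every node of $U_\pi$, for each point $\pi$ on the row.
2) Each column has an edge of probability 1 to every node of $U'_\pi$, for each point $\pi$ on the column.
3) Each node of $U_\pi$ has an edge of probability 0 to every node of $U'_\pi$.

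*Lemma 5:* This plain network can be built deterministically in time $q^{O(\mu+dL)}$. If $H$ has a $K$-clique and $k_r,k_b\le q$, then $\mathrm{OPT}\ge q^2k_rk_b$. If $H$ has no $K$-clique, then all seed sets with $|S_r|,|S_b|\le q^2$ satisfy

$$A(S_r,S_b)\le(\tau+1)\,q^2\,(|S_r|+|S_b|). \tag{3}$$

Theorems 1 and 2 follow from two choices of the parameters.

## V. Algorithms

The greedy pair selection of [1] can lose a factor proportional to the larger budget. Take $k_r=1$ and no propagation. Let the network consist of one isolated edge of strength 2 and a star with $k_b\ge2$ edges of strength 1. The first pair selected is the heavy edge, which uses up the red budget. The result has value 2, whereas OPT $=k_b$.

A routine modification avoids this loss: select each red seed together with a full set of blue seeds. Sample $\theta$ worlds $\omega_1,\dots,\omega_\theta$. An *item* is a pair $(j,(u,v))$ with $1\le j\le\theta$ and $(u,v)\in E$, and its weight is $a_{(u,v)}/\theta$. Let $\Gamma_{s,t}$ be the set of items whose edge is co-active in $\omega_j$ when $s$ is the only red seed and $t$ is the only blue seed.

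**Algorithm 1** Star-Greedy$(\lambda,\theta)$

1. Sample $\theta$ worlds and set $S_r=S_b=\emptyset$.
2. Repeat $\lambda$ times:
   - Let $W=\bigcup_{s\in S_r,\,t\in S_b}\Gamma_{s,t}$.
   - For each $s\in V$, run greedy weighted maximum coverage on $\{\Gamma_{s,t}\setminus W\}_{t\in V}$ to obtain a set $T_s$ of $k_b$ nodes.
   - For the $s$ whose run covers the most weight, add $s$ to $S_r$ and $T_s$ to $S_b$.
3. Return $(S_r,S_b)$.

*Theorem 3:* Let $\epsilon\in(0,1)$, let $\lambda\in\{1,\dots,k\}$, and put

$$\rho=1-\Big(1-\frac{1-1/e}{k}\Big)^{\lambda}\ \ge\ 0.43\,\frac{\lambda}{k}.$$

Under MCIC or MCLT, Algorithm 1 with $\theta=\lceil32nm^2k^2/\epsilon^2\rceil$ is a $((1-\epsilon)\rho,\lambda)$-approximation with probability at least $1-2^{-n}$. Its running time is polynomial in the input size and $1/\epsilon$.

For $\lambda=1$, the ratio is $(1-\epsilon)(1-1/e)/k$. On plain instances the algorithm is deterministic.

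## VI. Conclusion

Assuming FPT ≠ W[1], the best polynomial-time ratio for CoAM under MCIC is $1/k$ up to a factor $k^\epsilon$, for every $\epsilon>0$, where $k$ is the smaller budget. The guarantee of [1] can therefore be freed from the larger budget, but its exponent cannot be improved. Extra seeds give an essentially proportional gain and no more.

Three questions are not settled here. The first is the corresponding lower bound for MCLT. There the incoming weights of a node sum to at most 1, so our gadget would count a point with multiplicity. The second concerns running times $f(k)n^{O(1)}$ for arbitrary $f$. Theorem 1 does not exclude these, because its budgets are polylogarithmic in $n$. The third is whether P ≠ NP suffices for the same conclusion.

## Appendix: Proofs

We use two published facts. A quadratic form is *isotropic* if it vanishes at a nonzero vector.

*Fact 1 (Hasse–Minkowski [22, Thm. 66:1]):* For odd $q$, a nondegenerate quadratic form over $\mathbb F_q(X)$ is isotropic if it is isotropic over the completion at every place.

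*Fact 2 (Prestel [23]):* Let $\mathbb F$ have characteristic other than 2. Suppose that a quadratic form in $j$ variables has coefficients in $\mathbb F[X]$ of degree at most $\Delta$ and is isotropic over $\mathbb F(X)$. Then it vanishes at a nonzero vector of polynomials of degree at most $(j-1)\Delta/2$.

### A. Proof of Lemma 1

1) Equation (1) asks for a zero of the diagonal form with coefficients

$$\nu+Z^2u^4,\quad-\nu,\quad-Z,\quad\nu Z .$$

All four are nonzero. We check isotropy at each place.

- At $\xi\in C$, the first two coefficients reduce to $\nu$ and $-\nu$. The zero $(1,1)$ of the reduced binary form lifts by Hensel's lemma.
- At any other finite place, the last three coefficients are units. A nondegenerate ternary form over a finite field is isotropic, and its zero again lifts.
- At infinity, $Z$ is $X^\kappa$ times a unit. Since $\kappa$ is even, rescaling $y_2$ and $y_3$ makes the last three coefficients units, and the preceding argument applies.

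By Facts 1 and 2, there is a nonzero polynomial solution of degree at most $\frac32(2\kappa+4d)\le9d$. Divide it by the greatest common divisor of its entries.

2) Suppose that $u$ has a pole at $\xi\in C$, and work in $\mathbb F((X-\xi))$. Since $Z$ has a simple zero at $\xi$, the function $Zu^2$ has a pole there. Hence

$$\nu+Z^2u^4=(Zu^2)^2\big(1+\nu(Zu^2)^{-2}\big)$$

is a nonzero square $\sigma^2$, by Hensel's lemma. Equation (1) becomes

$$(\sigma y_0)^2-\nu y_1^2=Z(y_2^2-\nu y_3^2).$$

Because $\nu$ is a nonsquare, $f_1^2-\nu f_2^2$ is nonzero and has even order whenever $(f_1,f_2)\ne(0,0)$. Thus the left side is zero or has even order, and the right side is zero or has odd order. Both must be zero, which forces $y=0$. ∎

### B. Proof of Lemma 2

1) Let $v_1,\dots,v_K$ be a clique. Interpolate $\gamma\in\mathbb F[X]^\mu$ of degree less than $\kappa$ with $\gamma(i)=v_i$ for $1\le i\le K$, and with $\gamma(\xi)=v_1$ at the remaining $\xi\in C$.

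The polynomial $\prod_{j=1}^h(\gamma_l-j)$ vanishes on $C$. It therefore equals $Z\eta_l$ for some $\eta_l$ of degree less than $h\kappa\le d$.

The polynomial $P(\gamma\circ\phi_1,\gamma\circ\phi_2)$ also vanishes on $C$, and its degree is less than $2\mu h\kappa^2=\mu d$. Its quotient by $Z$ can be written as $\sum_{l=1}^\mu X^{(l-1)d}\zeta_l$ with $\deg\zeta_l<d$.

Attach to each of these $3\mu$ polynomials the quadruple given by Lemma 1, and call the resulting vector $w$. All equations in Definition 3 hold identically, and no quadruple vanishes at any $\alpha$.

2) By (V3) and Lemma 1, no main coordinate of $w$ has a pole in $C$. Evaluating (V1) at $\xi\in C$ shows that $\gamma(\xi)$ is a grid point.

Since $\phi_1$ and $\phi_2$ map $C$ into $C$, we may also evaluate (V2) at each $\xi\in C$. This gives $P(\gamma(i),\gamma(j))=0$ for all distinct $i,j\in\{1,\dots,K\}$. By the definition of $P$, the points $\gamma(1),\dots,\gamma(K)$ are pairwise adjacent vertices of $H$. ∎

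### C. Proof of Lemma 3

For $F\in\mathbb F[T_0,\dots,T_{L-1}]$, write $F[z]=F(z,z',\dots,z^{(L-1)})\in\mathbb F[Y]$. Then $F[z](\beta)=F(J_\beta z)$.

*Interpolation.* If $F$ is multilinear, then $\deg F[z]<ML$. So the identity $F[z]=0$ imposes at most $ML$ linear conditions on the $2^L$ coefficients of $F$. Since $q>d\ge16$, we have $3L<q^2$. Together with $M<q$, this gives

$$|\mathcal Z|\,ML<q^5\le2^L.$$

Hence some nonzero multilinear $D_0$ satisfies $D_0[z]=0$ for all $z\in\mathcal Z$. It is nonconstant because $\mathcal Z\ne\emptyset$.

*The sequence.* While $D_{i-1}$ is nonconstant, let $T_{o_i}$ be its variable of highest index, and write

$$D_{i-1}=D_i\,T_{o_i}+R_i .$$

Here $D_i\ne0$, and both $D_i$ and $R_i$ are multilinear in $T_0,\dots,T_{o_i-1}$. The process ends with a nonzero constant.

For $z\in\mathcal Z$, let $i(z)\ge1$ be the least index with $D_{i(z)}[z]\ne0$. Declare the roots of $D_{i(z)}[z]$ exceptional for $z$. There are at most $ML$ of them. For every other $\beta$, the least $i$ with $D_i(J_\beta z)\ne0$ is exactly $i(z)$.

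*Recovery.* Fix $i$ and abbreviate $D=D_i$, $R=R_i$, and $o=o_i$. Every $z$ with $i(z)=i$ satisfies

$$D[z]\,z^{(o)}=-R[z]. \tag{4}$$

For $F\in\mathbb F[T_0,\dots,T_{o-1}]$, define

$$\mathcal DF=D\sum_{l=0}^{o-2}T_{l+1}\frac{\partial F}{\partial T_l}-R\,\frac{\partial F}{\partial T_{o-1}},$$

with $\mathcal D=0$ if $o=0$. The chain rule and (4) give $D[z]\cdot(F[z])'=(\mathcal DF)[z]$. Also $\deg\mathcal DF\le\deg F+L$.

Put $F_0=DT_0$ if $o\ge1$, and $F_0=-R$ if $o=0$. Define

$$F_{j+1}=D\cdot\mathcal DF_j-(2j+1)F_j\cdot\mathcal DD .$$

These polynomials depend on $i$ but not on $z$. By induction and the quotient rule,

$$z^{(j)}=F_j[z]\big/D[z]^{2j+1},\qquad\deg F_j\le(2j+1)L .$$

Since $q>M$ is prime, Taylor's formula $z(Y)=\sum_{j<M}z^{(j)}(\beta)(Y-\beta)^j/j!$ holds. Let $\Psi_{i,\beta}$ be the vector of coefficients, with respect to $Y$, of

$$\sum_{j<M}F_j\,D^{2M-2j-1}\,\frac{(Y-\beta)^j}{j!}.$$

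Its entries have degree at most $2ML$, and (2) follows. ∎

### D. Proof of Lemma 4

1) Take $w$ from Lemma 2, which gives a row for every $\alpha$. For every $\beta$, apply the linear map $J_\beta$ to each coefficient of $w(X)$. This yields $g_\beta\in\mathbb F[X]^L$ of degree at most $9d$, with $g_\beta(x)=J_\beta(w(x))$ for all $x\in\mathbb F$. The row for $\alpha$ and the column $(\beta,g_\beta)$ therefore contain a common point that begins with $(\alpha,\beta)$. Choose any $k_r$ values of $\alpha$ and any $k_b$ values of $\beta$.

2) We may assume $\mathcal R\ne\emptyset$. Apply Lemma 3 to the set $\mathcal Z$ of all vectors $z^0,z^1,z^2$ occurring in $\mathcal R$. Assign each shared point to one row of $\mathcal R$ that contains it. Call the point *exceptional* if its coordinate $\beta$ is exceptional for one of the three vectors of that row, and *regular* otherwise.

The points of a row have distinct coordinates $\beta$. Hence there are at most $3ML|\mathcal R|\le\tau|\mathcal R|$ exceptional points. It remains to show that each column contains at most $\tau$ regular points.

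*Decoding a column.* Fix a column $(\beta,g)$. Let $i\ge1$ be the least index for which $\chi(X)=D_i(g(X))$ is a nonzero polynomial. Then $\deg\chi\le9dL$. Define

$$w(X)=\Psi_{i,\beta}(g(X))\big/\chi(X)^{2M}\ \in\ \mathbb F(X)^M .$$

The numerators and the denominator have degree at most $18dML$. Since each $\phi_t$ is nonconstant, the polynomial $\Pi=\prod_{t=0}^2\chi\circ\phi_t$ is nonzero. Its degree is at most $18\kappa dL$.

Consider a regular point of this column whose first coordinate $\alpha$ satisfies $\Pi(\alpha)\ne0$. Let $(\alpha,z^0,z^1,z^2)$ be its assigned row. For each $t$ we have $J_\beta z^t=g(\phi_t(\alpha))$. At this vector, $D_1,\dots,D_{i-1}$ vanish by the choice of $i$, while $D_i$ does not vanish because $\Pi(\alpha)\ne0$. Thus (2) gives $z^t=w(\phi_t(\alpha))$. In other words, the tuple

$$\mathbf w=(X,w\circ\phi_0,w\circ\phi_1,w\circ\phi_2)$$

becomes a valid tuple when evaluated at $\alpha$.

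*Counting.* Suppose that the column has more than $\tau$ regular points. Their first coordinates are distinct. So $\mathbf w$ evaluates to a valid tuple at more than

$$\tau-18\kappa dL\ \ge\ 540\,\kappa\mu^2d^2L$$

elements $\alpha$ with $\Pi(\alpha)\neq0$.

Write all entries of $\mathbf w$ over the common denominator $\Pi^{2M}$. The numerators and the denominator have degree at most $18dML(2\kappa-1)+1\le36\kappa dML$. Substitute $\mathbf w$ into any equation of Definition 3, and multiply the difference of its two sides by $\Pi^{2M\mu d}$. The result is a polynomial of degree at most

$$\mu d\cdot36\kappa dML=540\,\kappa\mu^2d^2L .$$

It has more roots than this, so it is zero. Each quadruple of $w$ is nonzero, because it is nonzero at some $\alpha$. Hence $\mathbf w$ is valid over $\mathbb F(X)$. By Lemma 2, $H$ has a $K$-clique, a contradiction. ∎

### E. Proof of Lemma 5

There are at most $q^{3M+1}$ rows, $q^{(9d+1)L+1}$ columns, and $q^{3L+2}$ points. We can evaluate $P$ by Lagrange interpolation from its $h^{2\mu}\le q^{2\mu}$ grid values. Enumerating all objects and testing validity therefore takes time $q^{O(\mu+dL)}$.

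If $H$ has a $K$-clique, use the rows from Lemma 4 as red seeds and the columns as blue seeds. For each shared point $\pi$, all $q^2$ edges from $U_\pi$ to $U'_\pi$ are co-active.

Now suppose that $H$ has no $K$-clique. Rows and columns have no incoming edges, so an edge leaving one of them can be co-active only if that node is a seed. Each has $q^2$ outgoing edges. A seed inside a block is incident to $q$ edges between blocks. These two cases account for at most $q^2(|S_r|+|S_b|)$ co-active edges.

Every other co-active edge goes from some $U_\pi$ to $U'_\pi$, and neither endpoint is a seed. Then $\pi$ is shared by the red rows and the blue columns, or by the blue rows and the red columns. Applying Lemma 4 to both pairs bounds the number of such points by $\tau(|S_r|+|S_b|)$. Each contributes at most $q^2$, which proves (3). ∎

### F. Proofs of Theorems 1 and 2

In both proofs we set $k_b=k_r^c$, choose a prime $q\in[k_b,2k_b]$, and run the assumed algorithm on the network. We accept if and only if its output violates (3). Inputs below a constant size are solved directly.

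The output sets have size at most $\lambda k_b\le q^2$. So by Lemma 5, we never accept when $H$ has no $K$-clique. If $H$ has a $K$-clique and the ratio is $\lambda\Lambda/k$, then

$$A(S_r,S_b)\ \ge\ \lambda\Lambda\,q^2k_b\ \ge\ \tfrac12\Lambda\,q^2(|S_r|+|S_b|).$$

The seed sets are then nonempty, so we accept provided that $\Lambda>2(\tau+1)$. It remains to verify this inequality and the running time.

*Theorem 1.* Let $\ell=\lceil\log N\rceil$ and $2\le K\le\ell^{1/10}$. Take

$$h=\lceil\sqrt\ell\,\rceil,\qquad\mu=\lceil\ell/\log h\rceil,\qquad k_r=\ell^{\lceil5/\epsilon\rceil}.$$

Then $\kappa\le\ell^{0.2}$, $d=O(\ell^{0.9})$, $\mu=O(\ell/\log\ell)$, and $L,\log q=O(\log\ell)$. The hidden constants depend only on $\epsilon$ and $c$. In particular, $q>\max\{d,M\}$ for large $\ell$.

Since $(\mu+dL)\log q=O(\ell)$, the whole procedure takes time $N^{O(1)}$. Moreover, $\tau=O(\ell^4)$, whereas $\Lambda=k^\epsilon\ge\ell^5$. This proves the first assertion.

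If $K>(\log N)^{1/10}$, then $N<2^{K^{10}}$, and exhaustive search takes time bounded by a computable function of $K$. Hence FPT = W[1]. ∎

*Theorem 2.* Divide the $s$ clauses into $K=\lceil s^{1/5}\rceil$ groups of at most $\lceil s/K\rceil$ clauses. A vertex of $H$ is a group together with an assignment to its variables that satisfies it. Two vertices are adjacent if they belong to different groups and their assignments are consistent. Then $H$ has a $K$-clique exactly when the formula is satisfiable, and $N\le K8^{\lceil s/K\rceil}$.

Take

$$h=2,\qquad\mu=3\lceil s/K\rceil+\lceil\log K\rceil,\qquad k_r=2^{\lceil s^{1/20}\rceil}.$$

Then $\kappa=O(s^{2/5})$, $\mu,d=O(s^{4/5})$, and $L,\log q=O(s^{1/20})$. Again $q>\max\{d,M\}$ for large $s$. The running time is $q^{O(\mu+dL)}=2^{O(s^{0.9})}$. Finally, $\tau=O(s^{73/20})=O((\log k)^{73})$, whereas $\Lambda=(\log k)^{74}$. ∎

### G. Proof of Theorem 3

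Let $\hat A(S_r,S_b)$ be the average co-activity over the sampled worlds. An edge is co-active for $(S_r,S_b)$ exactly when it is co-active for some single pair in $S_r\times S_b$. Hence $\hat A(S_r,S_b)$ is the weight of $\bigcup_{s\in S_r,t\in S_b}\Gamma_{s,t}$.

Let $(S_r^*,S_b^*)$ be optimal, and put $\hat A^*=\hat A(S_r^*,S_b^*)$. Suppose that a round starts with value $v$. The sets $\bigcup_{t\in S_b^*}\Gamma_{s,t}$ for $s\in S_r^*$ together cover weight at least $\hat A^*-v$ outside $W$. One of them therefore covers at least $(\hat A^*-v)/k$ outside $W$. Greedy maximum coverage has ratio $1-1/e$ [24], so the round gains at least $(1-1/e)(\hat A^*-v)/k$. After $\lambda$ rounds, $\hat A(S_r,S_b)\ge\rho\hat A^*$.

With $x=(1-1/e)\lambda/k\le1-1/e$, we have $\rho\ge1-e^{-x}\ge x(1-x/2)\ge0.43\lambda/k$. Also $\rho\ge(1-1/e)/k\ge1/(2k)$.

Seeding the two ends of a strongest edge shows that the total strength is at most $m\cdot\mathrm{OPT}$. Put $\delta=\epsilon/(4k)$. Apply Hoeffding's inequality and take a union bound over all $4^n$ pairs of sets. Except with probability

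$$2\cdot4^n\exp(-2\theta\delta^2/m^2)\le2\cdot4^ne^{-4n}\le2^{-n},$$

every pair satisfies $|\hat A-\mathbb E[A]|\le\delta\,\mathrm{OPT}$. In that event,

$$\mathbb E[A(S_r,S_b)]\ge\big(\rho(1-\delta)-\delta\big)\mathrm{OPT}\ge(\rho-2\delta)\,\mathrm{OPT}\ge(1-\epsilon)\rho\,\mathrm{OPT}.$$

The algorithm makes $\lambda n$ greedy runs on $\theta m$ items, so it takes polynomial time. ∎
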